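\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\title{The exact power law for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite hidden Markov model prints letters until a stop symbol occurs. Let $p(r)$ be the probability of the $r$th most probable word, and suppose that the exponent of convergence $\gamma$ of $\sum_r p(r)^s$ is positive. Let $m$ be the largest number of critical classes of states (those with exponent $\gamma$) that one trajectory can visit. We prove that $rp(r)^\gamma$ lies between constant multiples of $(\ln r)^{\gamma(m-1)}$ and $(\ln r)^{m-1}$, and that every intermediate power of the logarithm occurs. Thus $p(r)$ has a power order if and only if $m=1$. In that case a nonlattice condition implies the exact power law, with no assumption of positivity, invertibility or irreducibility. For irreducible models we express the constant through an entropy. For $m\ge2$ the ratio $rp(r)^\gamma/(\ln r)^{m-1}$ has a positive limit under the nonlattice condition, provided that no trajectory visits two critical classes whose matrix products have identical spectral radii. For ordinary Markov chains this proviso always holds, and the nonlattice condition is also necessary. The case of one state is the theorem of Bochkarev and Lerner on independent letters.
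\end{abstract}

{\it Key words:} Power law, Hidden Markov model, Entropy, Gibbs measure, Renewal equation, Products of nonnegative matrices.

\section{Introduction. The statement of the main theorem}

Zipf's law says that the frequency of the $r$th most common word of a language is roughly a negative power of $r$. The simplest mechanism that produces such a law is the monkey model. Letters $1,\dots,n$ are typed independently with probabilities $p_1,\dots,p_n$, and a stop symbol of probability $p_0$ ends the word. Let $p(r)$ be the $r$th largest probability of a word, and let $\sum_{a=1}^n p_a^\gamma=1$. Then $p(r)$ has the order $r^{-1/\gamma}$ \cite{CM}. Bochkarev and Lerner \cite{BL} proved that if some ratio $\ln p_a/\ln p_b$, $1\le a,b\le n$, is irrational, then the law is \emph{exact}:
\begin{equation}\label{eq:BL}
\lim_{r\to\infty} rp(r)^\gamma=p_0^\gamma/H,\qquad H=-\sum\nolimits_{a=1}^n p_a^\gamma\ln p_a^\gamma .
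\end{equation}
They asked for an analogue with dependent letters.

For Markov chains the order of $p(r)$ was studied in \cite{EFP,BLela}. For irreducible nonlattice chains the exact law follows from the path counting theorem of Kiro, Smilansky and Smilansky \cite{KSS}. Lalley's renewal theorem \cite{La} covers weights given by a H\"older potential on a mixing subshift. Hambly and Nyberg \cite{HN} showed how logarithmic factors arise in renewal systems on graphs that are not strongly connected.

In a \emph{hidden} Markov model the probability of a word is a sum over many trajectories, so counting paths no longer counts words. Several special classes of such models were examined in \cite{BLhmm}. The renewal theory of matrix products requires a strictly positive product (Kesten \cite{Ke}), or invertibility, strong irreducibility and proximality (Guivarc'h and Le Page \cite{GL}). These assumptions already fail when the letter is a nonconstant function of the new state, since then every matrix has a zero column. In this paper we make none of them.

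Let the hidden states be $1,\dots,d$. Let $A_a(j,j')$ be the probability of printing the letter $a$ and passing from $j$ to $j'$. Let $v$ be the column of stop probabilities and $u$ the initial row. The word $w=a_1\dots a_N$, of length $|w|=N\ge0$, has probability
\[
P(w)=uA_wv,\qquad A_w=A_{a_1}\cdots A_{a_N}.
\]
As before, $p(r)$ is the $r$th largest of these numbers. We delete the states that cannot be reached from the support of $u$ and those from which no stop can be reached. This does not change $P$, and accordingly we require only that $\sum_aA_a\mathbf1+v\le\mathbf1$.

We write $\|\cdot\|$ for the largest absolute row sum and $\rho(\cdot)$ for the spectral radius. For a set of states $E$, let $A^E_a$ be the $E\times E$ submatrix of $A_a$, and let $A^E_w=A^E_{a_1}\cdots A^E_{a_N}$. The states split into \emph{classes} of mutually reachable ones. For a class $K$ put
\[
\gamma_K=\inf\Big\{s>0:\sum\nolimits_w\|A^K_w\|^s<\infty\Big\},\qquad \gamma=\max_K\gamma_K .
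\]
We use the following terms.
\begin{itemize}
\item A class $K$ is \emph{critical} if $\gamma_K=\gamma$.
\item A \emph{chain} is a sequence of distinct critical classes, each reachable from the preceding one. The largest number of classes in a chain is denoted by $m$.
\item A chain is \emph{lattice} if all finite numbers $\ln\rho(A^K_w)$, where $K$ runs over the chain and $w$ over all words, are integer multiples of one real number.
\item Distinct critical classes $K,K'$ are \emph{twins} if $\rho(A^K_w)=\rho(A^{K'}_w)$ for all $w$.
\end{itemize}
The signs $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constant factors. If $\gamma>0$, each critical class $K$ has an ergodic shift-invariant probability measure $\mu_K$ on $\{1,\dots,n\}^{\mathbb N}$, its \emph{Gibbs measure}, whose values on cylinders satisfy
\begin{equation}\label{eq:gibbs}
\mu_K[w]\asymp\|A^K_w\|^\gamma
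\end{equation}
(see Section 2.2).

\begin{theorem}[main]\label{th:main}
Consider any finite hidden Markov model with $\gamma>0$.
\begin{enumerate}
\item For $r\ge2$,
\[
(\ln r)^{\gamma(m-1)}\lesssim rp(r)^\gamma\lesssim(\ln r)^{m-1}.
\]
In particular, $p(r)$ has a power order if and only if $m=1$.
\item Suppose that every chain of length $m$ is nonlattice and that no chain contains two twins (the latter is automatic for $m=1$). Then the limit
\begin{equation}\label{eq:limit}
\lim_{r\to\infty}\frac{rp(r)^\gamma}{(\ln r)^{m-1}}
\end{equation}
exists and is positive and finite.
\item If all states form one nonlattice class $K$, this limit equals $Z/H$. Here $H$ is the entropy of $\mu_K$, and $Z=\lim_{N\to\infty}N^{-1}\sum_{|w|<N}P(w)^\gamma$.
\item Suppose that each letter determines the new state, as in an ordinary Markov chain. Then the limit (\ref{eq:limit}) exists if and only if every chain of length $m$ is nonlattice.
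\end{enumerate}
\end{theorem}

For $d=1$ the Gibbs measure is the Bernoulli measure with weights $p_a^\gamma$, and $Z=p_0^\gamma$. So item 3 contains (\ref{eq:BL}). For $m\ge2$ a chain can be nonlattice although each of its classes is lattice.

The next theorem shows that item 1 is sharp and that the condition on twins cannot be dropped from item 2.

\begin{theorem}[intermediate exponents]\label{th:ex}
Let $0<\gamma<1$, $m\ge2$ and $\gamma(m-1)\le\kappa<m-1$. There is a model with these $\gamma$ and $m$, with five letters, $3m$ states and only nonlattice chains, such that $rp(r)^\gamma\asymp(\ln r)^\kappa$.
\end{theorem}

A related contrast is known for tails of stochastic recursions with triangular $2\times2$ matrices. There the power of the logarithm depends on whether the diagonal entries coincide \cite{DZ,DM}.

The paper is organized as follows. In Section 2 we restate the problem for a smoothed counting function and collect estimates that come from Gibbs measures. In Section 3 we prove item 1. In Section 4 we solve a renewal equation on a cone. We follow the classical scheme of passing to limit functions and proving that they are periodic (see \cite[Ch.~XI]{Fe} and \cite{Ke2}), but we use no contraction of the cone. In Section 5 we finish the proof by induction on the length of chains. In Section 6 we prove Theorem \ref{th:ex}.

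\section{Restatement of the main theorem and Gibbs measures}

Let $|x|$ be the $\ell^1$-norm of a row $x$, and let $e_j$ be the unit rows. Let $\R^E_+$ be the cone of nonnegative rows supported in $E$, and let $x_E$ be the part of $x$ supported in $E$. Since a stop can be reached from every state, $\rho(\sum_aA_a)<1$. Hence, for some $\theta<1$,
\begin{equation}\label{eq:basic}
\|A_w\|\le1,\qquad\sum_{|w|=N}\|A_w\|\lesssim\theta^N,\qquad\sum_wA_wv\le\mathbf1 .
\end{equation}
Let $S$ be a union of classes. Cutting a trajectory where it changes class, we get
\begin{equation}\label{eq:route}
\|A^S_w\|\le\sum\ \prod_{l=1}^q\|A^{K_l}_{w_l}\| .
\end{equation}
The sum is over sequences of distinct classes $K_1,\dots,K_q\subset S$, each reachable from the preceding one, and over factorizations $w=w_1a_1w_2\dots a_{q-1}w_q$ with single letters $a_l$. It follows that $\sum_wP(w)^s<\infty$ for $s>\gamma$. So for $\gamma=0$ the function $p(r)$ decays faster than any power. From now on $\gamma>0$.

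\subsection{The counting function and its smoothing}

Let $Q(t)$ be the number of words with $P(w)\ge1/t$. For $t=1/p(r)$ we have $Q(t-0)<r\le Q(t)$. Therefore item 1 follows from the bounds
\begin{equation}\label{eq:Qbounds}
t^\gamma(\ln t)^{\gamma(m-1)}\lesssim Q(t)\lesssim t^\gamma(\ln t)^{m-1}\quad\text{for large }t.
\end{equation}
Similarly, if $Q(t)\sim ct^\gamma(\ln t)^{m-1}$ with $c>0$, then (\ref{eq:limit}) equals $c\gamma^{1-m}$.

We smooth $Q$ as in Karlin's work on urn schemes \cite{Ka}. Put
\[
\phi(s)=1-e^{-s},\qquad W(x)=\sum_w\phi(xA_wv),\qquad x\in\R^d_+ .
\]
The function $W$ is nondecreasing and subadditive, $W(x)\le|x|$, and
\begin{equation}\label{eq:rec}
W(x)=\phi(xv)+\sum_aW(xA_a).
\end{equation}
Moreover, $W(tu)=t\int_0^\infty e^{-ts}Q(1/s)\,ds$. We will see below that $\gamma<1$. So Karamata's Tauberian theorem and the monotone density theorem \cite[\S1.7]{BGT} give, for $c>0$,
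\begin{equation}\label{eq:tauber}
W(tu)\sim c\,t^\gamma(\ln t)^{m-1}\ \Longrightarrow\ Q(t)\sim\frac{c}{\Gamma(1-\gamma)}\,t^\gamma(\ln t)^{m-1}.
\end{equation}

A set of states is \emph{closed} if no transition leaves it. The \emph{height} of a union of classes is the largest length of a chain contained in it. Fix $\gamma'\in(0,\gamma)$ larger than $\gamma_K$ for all noncritical $K$, and put
\[
\Lambda_0(t)=t^{\gamma'},\qquad\Lambda_k(t)=t^\gamma\ln^{k-1}(e+t)\quad(k\ge1).
\]

Lattice classes produce oscillations, and we need to follow their frequencies. For a critical class $K$ let
\[
\Omega_K=\{\tau\in\R:\ \rho(A^K_w)^{i\tau d!}=1\text{ whenever }\rho(A^K_w)\ne0\}.
\]
For a closed set $S$ of height $k\ge1$, let $\Omega(S)$ be the union of the sets $\Omega_{K_1}\cap\dots\cap\Omega_{K_k}$ over all chains of length $k$ in $S$. For $\Omega\subset\R$ define the seminorm
\[
[f]_\Omega=\inf_q\ \limsup_{t\to\infty}|f(t)-q(t)|,
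\]
where $q$ runs over finite linear combinations of the functions $t^{i\tau}$, $\tau\in\Omega$.

\begin{theorem}[the smoothed statement]\label{th:W}
Suppose that no chain contains two twins. Let $S$ be a closed set of height $k\ge1$, and let $x\in\R^S_+$. Then
\[
[W(tx)/\Lambda_k(t)]_{\Omega(S)}=0 .
\]
If a chain of length $k$ is reachable from the support of $x$, then also
\[
\liminf_{t\to\infty}W(tx)/\Lambda_k(t)>0.
\]
\end{theorem}

Take for $S$ the set of all states. If every chain of length $m$ is nonlattice, then $\Omega(S)=\{0\}$, so $W(tu)/\Lambda_m(t)$ has a positive finite limit. Thus Theorem \ref{th:W} and (\ref{eq:tauber}) imply item 2.

\subsection{Consequences of the Gibbs property}

For a critical class $K$ consider the pressure
\[
\mathcal P(s)=\lim_{N\to\infty}N^{-1}\ln\sum\nolimits_{|w|=N}\|A^K_w\|^s .
\]
It is finite and convex, hence continuous, for $s>0$. So $\mathcal P(\gamma)=0$, and (\ref{eq:basic}) gives $\gamma<1$.

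Feng and Lau \cite[Theorem 3.2]{FL} proved the following. For nonnegative matrices $A^K_a$ with an irreducible sum and for any $s>0$, there is an ergodic shift-invariant probability measure $\mu$ with $\mu[w]\asymp e^{-|w|\mathcal P(s)}\|A^K_w\|^s$. With $s=\gamma$ this is (\ref{eq:gibbs}). In particular,
\begin{equation}\label{eq:one}
\sum\nolimits_{|w|=N}\|A^K_w\|^\gamma\asymp1 .
\end{equation}

We also need the following \emph{bounded overlap} property. Fix $R>1$. If both $\|A^K_w\|$ and $\|A^K_{ww'}\|$ lie in $[y,Ry]$, $y>0$, then $\|A^K_{w'}\|\ge1/R$, so $|w'|$ is bounded by (\ref{eq:basic}). Hence any sequence of letters has boundedly many prefixes with norm in $[y,Ry]$, uniformly in $y$.

\begin{lemma}\label{lem:upper}
If $S$ is a union of classes and has height $k$, then
\[
\sum\nolimits_w\min(1,t\|A^S_w\|)\lesssim\Lambda_k(t)\quad\text{for all }t>0.
\]
If $S$ is also closed, then $|W(x)-W(y)|\lesssim\Lambda_k(|x-y|)$ for $x,y\in\R^S_+$.
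\end{lemma}
{\bf Proof.}\
For $k=0$ use (\ref{eq:route}) and the inequality $\min(1,s)\le s^{\gamma'}$.

Let $k\ge1$. Let $\sigma_K$ be the measure on $[0,\infty)$ that has a mass $\|A^K_w\|^\gamma$ at the point $-\ln\|A^K_w\|$ for each $w$ with $A^K_w\ne0$. It is finite if $K$ is noncritical. If $K$ is critical, then $\sigma_K[z,z+1]\lesssim1$ by (\ref{eq:gibbs}) and bounded overlap. So for each sequence of classes in (\ref{eq:route}), the convolution $\sigma=\sigma_{K_1}*\dots*\sigma_{K_q}$ satisfies $\sigma[z,z+1]\lesssim(1+z)^{k-1}$. Since $\min(1,\cdot)$ is subadditive, this sequence contributes at most $n^{q-1}$ times
\[
\int\min(1,te^{-z})e^{\gamma z}d\sigma(z)
=t^\gamma\!\int\min\big(e^{\gamma(z-\ln t)},e^{-(1-\gamma)(z-\ln t)}\big)d\sigma(z)\lesssim\Lambda_k(t).
\]
Finally, $|W(x)-W(y)|$ is at most the value of $W$ at the row with coordinates $|x_j-y_j|$. This gives the second assertion.\quad$\square$

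\begin{lemma}\label{lem:twins}
Let $K$ be a critical class.
\begin{enumerate}
\item If $K'$ is a twin of $K$, then $\|A^K_w\|\asymp\|A^{K'}_w\|$.
\item If a union of classes $G$ contains neither $K$ nor a twin of $K$, then
\[
\sum\nolimits_w\big(\|A^K_w\|\,\|A^G_w\|\big)^{\gamma/2}<\infty .
\]
\end{enumerate}
\end{lemma}
{\bf Proof.}\
Let $(j,j')$ be the position of the largest entry of $A^K_w$. Take a word $w'$ with $|w'|<d$ that leads from $j'$ to $j$. Then
\[
\|A^K_w\|\lesssim A_{ww'}(j,j)\le\rho(A^K_{ww'})=\rho(A^{K'}_{ww'})\le\|A^{K'}_w\|.
\]
Item 1 follows by symmetry.

By (\ref{eq:route}) and submultiplicativity of the norm, it suffices to prove item 2 when $G$ is one class. Let $b_N$ be the part of the sum with $|w|=N$. Since $b_{N+N'}\le b_Nb_{N'}$, it is enough to show that $b_N\to0$. For noncritical $G$ this follows from the Cauchy--Schwarz inequality and (\ref{eq:one}).

Let $G$ be critical. If $\mu_G=\mu_K$, then (\ref{eq:gibbs}), applied to powers of a word, shows that $G$ and $K$ are twins. So these ergodic measures are distinct, hence mutually singular. For any $\varepsilon>0$ some finite union of cylinders has $\mu_K$-measure above $1-\varepsilon$ and $\mu_G$-measure below $\varepsilon$. The Cauchy--Schwarz inequality on this set and on its complement gives $b_N\lesssim\sqrt\varepsilon$ for large $N$.\quad$\square$

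\section{The order of the counting function}

The upper bound in (\ref{eq:Qbounds}) follows from Lemma \ref{lem:upper}. For the lower bound put
\[
P_j(w)=e_jA_wv,\quad Q_j(t)=\#\{w:P_j(w)\ge1/t\},\quad\Sigma_j(N)=\sum_{|w|\le N}P_j(w)^\gamma .
\]

\begin{lemma}\label{lem:reg}
Let $j$ belong to a critical class $K$.
\begin{enumerate}
\item There is $R\ge2$ such that for every $s\ge1$ there are $\gtrsim s^\gamma$ words $w$ with
\[
1/(Rs)\le A_w(j,j)\le\|A^K_w\|\le R/s .
\]
\item Let $\kappa\ge0$. If $\Sigma_j(N)\gtrsim N^{1+\kappa}$ for large $N$, then $Q_j(t)\gtrsim t^\gamma(\ln t)^\kappa$ for large $t$. The same implication holds with $\lesssim$ in both places.
\end{enumerate}
\end{lemma}
{\bf Proof.}\
Let $\nu(s)$ be the number of words with $\|A^K_w\|\ge1/s$. By Lemma \ref{lem:upper}, $\nu(s)\lesssim s^\gamma$ for all $s>0$. Let $s\ge1$. Every infinite sequence has a shortest prefix with norm below $1/s$. There are at most $n\nu(s)$ such prefixes, and each of their cylinders has measure $\lesssim s^{-\gamma}$. Hence $\nu(s)\gtrsim s^\gamma$.

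Consequently, for large $R$ there are $\gtrsim s^\gamma$ words with norm in $[1/s,R/s]$. For a fraction at least $d^{-2}$ of them the largest entry is in the same position $(j',j'')$. Add to these words a fixed prefix leading from $j$ to $j'$ and a fixed suffix leading from $j''$ to $j$. After increasing $R$ we obtain item 1.

A word from item 1, followed by a word counted by $Q_j(t)$, is counted by $Q_j(Rst)$. By bounded overlap, each word is obtained in boundedly many ways. So $Q_j(Rst)\gtrsim s^\gamma Q_j(t)$. Since $Q_j$ is also monotone, the function $g(z)=e^{-\gamma z}Q_j(e^z)$ satisfies $g(z')\gtrsim g(z)$ for all $z'\ge z\ge0$. Therefore
\[
\int_0^zg\lesssim zg(z)\lesssim\int_0^{2z}g .
\]
On the other hand, $\gamma\int_0^zg=\sum_w(P_j(w)^\gamma-e^{-\gamma z})_+$. A nonzero $P_j(w)$ lies between two exponentially decreasing functions of $|w|$. So for large $z$ the last sum lies between $c\Sigma_j(cz)$ and $\Sigma_j(Cz)$, with some constants $c,C>0$. This proves item 2.\quad$\square$

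\medskip\noindent
{\bf Proof of item 1 of Theorem \ref{th:main}.}\
Take a chain $K_1,\dots,K_m$ and a state $j\in K_1$. For $\mathbf k\in\{1,\dots,M\}^{m-1}$, let $f_{\mathbf k}(w)$ be the part of $P_j(w)$ coming from the trajectories whose number of steps inside $K_l$ lies in $[2dk_l,2dk_l+2d)$ for every $l<m$. These sets of trajectories are disjoint, so $\sum_{\mathbf k}f_{\mathbf k}\le P_j$.

Put $N_l=2dk_l$ for $l<m$, and take any $N_m\in\{1,\dots,M\}$. By (\ref{eq:one}) there are states $j_l,j_l'\in K_l$ with $\sum_{|w|=N_l}A_w(j_l,j_l')^\gamma\gtrsim1$. Join $j$ to $j_1$, each $j_l'$ to $j_{l+1}$, and $j_m'$ to a stop, by fixed paths of fewer than $d$ steps. The resulting trajectories are counted in $f_{\mathbf k}$. Their words have length $\sum_lN_l+O(1)$ and contribute $\gtrsim1$ to the sum of $f_{\mathbf k}^\gamma$. Each word occurs for boundedly many values of $N_m$. Thus $\sum_{|w|\le CM}f_{\mathbf k}(w)^\gamma\gtrsim M$.

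Since $\gamma<1$, the reverse Minkowski inequality gives
\[
\Sigma_j(CM)^{1/\gamma}\ge\sum_{\mathbf k}\Big(\sum_{|w|\le CM}f_{\mathbf k}(w)^\gamma\Big)^{1/\gamma}\gtrsim M^{m-1+1/\gamma}.
\]
By Lemma \ref{lem:reg}, $Q_j(t)\gtrsim t^\gamma(\ln t)^{\gamma(m-1)}$. A fixed prefix leads from the support of $u$ to $j$, so $Q(t)\ge Q_j(ct)$ for some $c>0$. This proves (\ref{eq:Qbounds}).\quad$\square$

\section{The renewal equation on a cone}

In this section $E$ is either one critical class or a union of pairwise twin classes, none reachable from another. The matrices $B_a=A^E_a$ are block diagonal. By Lemma \ref{lem:twins} the blocks of $B_w$ have comparable norms. So they have a common Gibbs measure $\mu$, with $\mu[w]\asymp\|B_w\|^\gamma$. They also have a common set of frequencies, which we denote by $\Omega_E$.

Let $H$ be the entropy of $\mu$, and put $\lambda=H/\gamma$. By (\ref{eq:basic}), $\lambda>0$. For $x\in\R^E_+$ with $|x|=1$,
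\begin{equation}\label{eq:lln}
\sum_{|w|=N}|xB_w|^\gamma\,\big|\ln|xB_w|+\lambda N\big|=o(N).
\end{equation}
Here and below, terms with $xB_w=0$ are omitted. Indeed, $s^\gamma|\ln s|$ is bounded on $(0,1]$. Taking $s=|xB_w|/\|B_w\|$, we see that the sum is
\[
\lesssim1+\sum\nolimits_{|w|=N}\mu[w]\,\big|\ln\mu[w]+HN\big|.
\]
This is $o(N)$ by the Shannon--McMillan theorem in $L^1$.

For functions on $\R^E_+$ put $Lf(x)=\sum_af(xB_a)$. We call $f$ \emph{H\"older} if $f(0)=0$ and $|f(x)-f(y)|\lesssim|x-y|^\gamma$ on the whole cone. Let $\cH_\tau$ be the Banach space of continuous complex functions with $f(tx)=t^{\gamma+i\tau}f(x)$ for $t>0$. Its norm is the maximum of $|f|$ on the simplex $|x|=1$.

\subsection{Invariant functions}

\begin{lemma}\label{lem:Pi}
In each $\cH_\tau$ the limit $\Pi f=\lim_{M\to\infty}M^{-1}\sum_{N<M}L^Nf$ exists. The operator $\Pi$ is bounded, and $\Pi L=L\Pi=\Pi$. The function $h=\Pi(|\cdot|^\gamma)$ is H\"older, and $h(x)\asymp|x|^\gamma$.
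\end{lemma}
{\bf Proof.}\
By (\ref{eq:one}) the operators $L^N$ are uniformly bounded, and they multiply H\"older constants by a bounded factor. So the averages of a H\"older function form a relatively compact set. By the mean ergodic theorem they converge, and the limit is H\"older. H\"older functions are dense in $\cH_\tau$, because they include the homogeneous extensions of Lipschitz functions on the simplex. This gives all assertions except the lower bound for $h$.

Let $|x|=1$, and take $j$ with $x_j\ge1/d$. Every state in the class of $j$ can be reached from $j$ in fewer than $d$ steps. So for every $w$ there is $w'$ with $|w'|<d$ and $|xB_{w'w}|\gtrsim\|B_w\|$. Hence $\sum_{N\le|w|<N+d}|xB_w|^\gamma\gtrsim1$ for all $N$, and $h(x)\gtrsim1$.\quad$\square$

\begin{lemma}\label{lem:CD}
Let $F$ be H\"older with $LF=F$. Let $w$ be a word with $\varrho=\rho(B_w)^{d!}\ne0$. Then $F(\varrho x)=\varrho^\gamma F(x)$ for all $x$. Consequently, $\Pi=0$ on $\cH_\tau$ if $\tau\notin\Omega_E$.
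\end{lemma}
{\bf Proof.}\
The function $g=F/h$ is bounded on $\R^E_+\setminus\{0\}$, and
\begin{equation}\label{eq:g}
|g(y)-g(y')|\lesssim\big(|y-y'|/|y|\big)^\gamma .
\end{equation}
Let $X_N$ be the Markov chain that starts at $x\ne0$ and, being at $y$, chooses the letter $a$ with probability $h(yB_a)/h(y)$ and moves to $yB_a$. For every $s>0$ the sequence $g(sX_N)$ is a bounded martingale, so it converges in $L^1$. Hence, for every fixed word $\tilde w$,
\begin{equation}\label{eq:mart}
\mathbb E\Big[\frac{h(X_NB_{\tilde w})}{h(X_N)}\,\big|g(sX_NB_{\tilde w})-g(sX_N)\big|\Big]
\le\mathbb E\big|g(sX_{N+|\tilde w|})-g(sX_N)\big|\to0 .
\end{equation}

Let $\hat w$ be the word $w$ repeated $d!$ times, and let $M=B_{\hat w}/\varrho$. By the Perron--Frobenius theorem, the eigenvalues of $B_w$ of largest modulus are $\rho(B_w)$ times roots of unity of order at most $d$. So $1$ is the only eigenvalue of $M$ of largest modulus. The Jordan form shows that $M^q/q^b\to M_\infty\ne0$ as $q\to\infty$, for some integer $b\ge0$. All diagonal blocks of $M_\infty$ are nonzero, since those of $M^q$ have comparable norms. Therefore for every $y\ne0$ there is a word $w'$ with $|w'|<d$ and $|yB_{w'}M_\infty|\gtrsim|y|$.

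Put $y_1=yB_{w'}B_{\hat w}^q$ and $y_2=y_1B_{\hat w}$. Since $\|M^{q+1}-M^q\|=o(q^b)$, the ratio $|y_2-\varrho y_1|/|y_2|$ tends to $0$ as $q\to\infty$, uniformly in $y$. Given $\varepsilon>0$, use (\ref{eq:g}) to fix a large $q$ with $|g(y_2)-g(\varrho y_1)|\le\varepsilon$ for all $y$. For this $q$ the ratios $h(y_1)/h(y)$ and $h(y_2)/h(y)$ are bounded away from zero. We have
\[
|g(\varrho y)-g(y)|\le\varepsilon+|g(\varrho y_1)-g(\varrho y)|+|g(y_2)-g(y)| .
\]
Substitute $y=X_N$. Only finitely many words $w'$ occur, so by (\ref{eq:mart}) the expectations of the last two terms tend to $0$. But $g(\varrho x)-g(x)=\mathbb E[g(\varrho X_N)-g(X_N)]$ for every $N$. Thus $|g(\varrho x)-g(x)|\le\varepsilon$, and the first assertion follows.

If $\tau\notin\Omega_E$, choose $w$ with $\varrho^{i\tau}\ne1$. The first assertion gives $\Pi f=0$ for H\"older $f\in\cH_\tau$, and such $f$ are dense.\quad$\square$

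\subsection{The equation $V=LV+\psi$}

We first consider a term $\psi$ that grows more slowly than $|x|^\gamma$.

\begin{lemma}\label{lem:small}
Let $V$ be H\"older and $0\le V(x)\le|x|$. Suppose that $\psi=V-LV$ satisfies $0\le\psi(x)\lesssim|x|^{\gamma'}$. Then $[t^{-\gamma}V(tx)]_{\Omega_E}=0$ for every $x$. If $\Omega_E=\{0\}$, then $t^{-\gamma}V(tx)\to\lambda^{-1}\Pi\psi_0(x)$, where
\[
\psi_\tau(x)=\int_0^\infty\psi(sx)\,s^{-\gamma-1-i\tau}ds .
\]
\end{lemma}
{\bf Proof.}\
Since $\psi\le V\le|x|$, the integral converges uniformly on the simplex, and $\psi_\tau\in\cH_\tau$. Take a nonempty word $w$ with $\rho(B_w)\ne0$ and put $T_0=\rho(B_w)^{-d!}>1$. Let $T\to\infty$ through the powers of $T_0$.

The functions $V_T(x)=T^{-\gamma}V(Tx)$ are uniformly H\"older. Let $F$ be their locally uniform limit along a subsequence. Then $F$ is H\"older and $LF=F$. By Lemma \ref{lem:CD}, $s^{-\gamma}F(sx)$ is a periodic function of $\ln s$ with period $\ln T_0$. Its Fourier coefficients are
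\[
F_\tau(x)=\frac1{\ln T_0}\int_1^{T_0}F(sx)\,s^{-\gamma-1-i\tau}ds,\qquad T_0^{i\tau}=1 ,
\]
and they satisfy $LF_\tau=F_\tau$. We claim that
\begin{equation}\label{eq:flux}
\lambda F_\tau=\Pi\psi_\tau .
\end{equation}

Write $d\nu(s)=s^{-\gamma-1-i\tau}ds$. For $f=V$ and $f=\psi$, the function
\[
f^{[T]}(x)=\int_0^{T/|x|}f(sx)\,d\nu(s)
\]
belongs to $\cH_\tau$. Put $J_T=LV^{[T]}-V^{[T]}+\psi^{[T]}$. Then $\Pi J_T=\Pi\psi^{[T]}\to\Pi\psi_\tau$. On the other hand, $V-\psi=LV$ and $T^{i\tau}=1$, so
\[
J_T(x)=\sum_a\int_{T/|x|}^{T/|xB_a|}V(sxB_a)\,d\nu(s)=\sum_a\int_{1/|x|}^{1/|xB_a|}V_T(sxB_a)\,d\nu(s).
\]
For $|x|=1$ the arguments of $V_T$ lie in the unit ball, and $s\ge1$. Hence along our subsequence $J_T$ converges in $\cH_\tau$ to the function $J$ given by the same formula with $F$ in place of $V_T$. Thus $\Pi J=\Pi\psi_\tau$.

Since $LF=F$, we have $J=L\Phi-\Phi$, where $\Phi(0)=0$ and
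\[
\Phi(y)=\int_1^{1/|y|}F(sy)\,d\nu(s)=-F_\tau(y)\ln|y|+O(|y|^\gamma).
\]
The last equality follows from periodicity. By telescoping and (\ref{eq:lln}), for $|x|=1$,
\[
\Pi J(x)=\lim_{N\to\infty}\frac{L^N\Phi(x)}N=-\lim_{N\to\infty}\frac1N\sum_{|w|=N}F_\tau(xB_w)\ln|xB_w|=\lambda F_\tau(x).
\]
This proves (\ref{eq:flux}).

So $F$ does not depend on the subsequence, and $t^{-\gamma}(V(tx)-F(tx))\to0$ as $t\to\infty$. By (\ref{eq:flux}) and Lemma \ref{lem:CD}, $F_\tau=0$ for $\tau\notin\Omega_E$. Both assertions now follow from Fej\'er's theorem.\quad$\square$

\medskip
A larger term $\psi$ adds one power of the logarithm to the solution.

\begin{lemma}\label{lem:large}
Let $|\psi(x)|\lesssim|x|$ and $V(x)=\sum_w\psi(xB_w)$. Let $k\ge1$ and $\varepsilon>0$. Let $f$ be a finite sum of elements of the spaces $\cH_\tau$, and suppose that
\[
\big|\psi(tx)/\Lambda_k(t)-t^{-\gamma}f(tx)\big|\le\varepsilon\quad\text{for all }|x|=1\text{ and }t\ge t_0.
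\]
Then, for $|x|=1$,
\[
\limsup_{t\to\infty}\Big|\frac{V(tx)}{\Lambda_{k+1}(t)}-\frac{t^{-\gamma}\,\Pi f(tx)}{k\lambda}\Big|\le C\varepsilon,
\]
where $C$ depends only on the model.
\end{lemma}
{\bf Proof.}\
Let $\ell(s)=\ln^{k-1}s$ for $s>1$, and $\ell(s)=0$ otherwise. There is a constant $C'$ such that for all $y$
\[
\big|\psi(y)-f(y)\ell(|y|)\big|\le2\varepsilon|y|^\gamma\ell(|y|)+C'\min(1,|y|).
\]
Put $z=\ln t$ and $y=txB_w$, sum over $w$, and divide by $t^\gamma z^k$. The last term contributes $o(1)$ by Lemma \ref{lem:upper}. In the terms containing $\ell$ only words of length $O(z)$ occur, by (\ref{eq:basic}). So the first term on the right contributes $O(\varepsilon)$, by (\ref{eq:one}).

By linearity it remains to evaluate the main term for $f\in\cH_\tau$. It equals
\[
\frac{t^{i\tau}}z\sum_wf(xB_w)\,\chi\Big(\frac{-\ln|xB_w|}z\Big),
\]
where $\chi(s)=(1-s)^{k-1}$ for $0\le s<1$ and $\chi(s)=0$ for $s\ge1$.

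We may replace $-\ln|xB_w|$ by $\lambda|w|$ with an error $o(1)$. To see this, give each word of length $O(z)$ the weight $|xB_w|^\gamma$, and fix $\delta>0$. By (\ref{eq:lln}), the words for which the two quantities differ by more than $\delta z$ have total weight $o(z)$. The words with $|\lambda|w|-z|\le\delta z$ have total weight $O(\delta z+1)$. For the remaining words the value of $\chi$ changes by $O(\delta)$.

Finally, $\chi$ is monotone and the Ces\`aro means of $L^Nf(x)$ converge. Summation by parts gives
\[
\frac1z\sum_NL^Nf(x)\,\chi(\lambda N/z)\to\Pi f(x)\int_0^\infty\chi(\lambda s)\,ds=\frac{\Pi f(x)}{k\lambda}.\quad\square
\]

\section{Completion of the proof of the main theorem}

\subsection{The proof of Theorem \ref{th:W}}

We use induction on $k$. Call a class of $S$ a \emph{top} class if it begins a chain of length $k$. No top class is reachable from another critical class of $S$. The set $S$ splits into three parts:
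\begin{itemize}
\item the top classes, which we group by the twin relation into sets $E_1,\dots,E_q$;
\item the set $U$ of states of noncritical classes from which a top class is reachable;
\item the remaining set $S'$, which is closed and has height less than $k$.
\end{itemize}
Every transition that leaves a top class goes to $S'$.

Let $E$ be one of the sets $E_l$, so that Section 4 applies to it. Let $G\subset S'$ be the set of states outside $E$ that are reachable from $E$. It is closed and has height $k-1$. By assumption it contains no twin of the classes of $E$. Put
\[
D(x,y)=W(x+y)-W(x)=\sum_we^{-xA_wv}\phi(yA_wv).
\]
By (\ref{eq:rec}), the restriction $V$ of $W$ to $\R^E_+$ satisfies $V=LV+\psi$, where
\begin{equation}\label{eq:psi}
\psi(x)=\phi(xv)+\sum_aD\big(xB_a,(xA_a)_G\big)\ge0 .
\end{equation}
We have $\psi\le V\le|x|$, so $L^NV\to0$ and $V(x)=\sum_w\psi(xB_w)$.

In Steps 1--4 we prove the theorem for $x\in\R^E_+$. In Step 5 we pass to arbitrary~$x$.

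\medskip\noindent\emph{Step 1: the case $k=1$.}
By Lemma \ref{lem:upper}, $V$ is H\"older. The same lemma and the inequality $D(x,y)\le W(y)$ give $\psi(x)\lesssim|x|^{\gamma'}$. So Lemma \ref{lem:small} proves the first assertion, because $\Omega_E\subset\Omega(S)$. For $j\in E$, item 1 of Lemma \ref{lem:reg} gives $W(te_j)\gtrsim Q_j(t)\gtrsim t^\gamma$ for large $t$. This proves the second assertion.

\medskip
In Steps 2--4 we assume that $k\ge2$ and write $\Lambda=\Lambda_{k-1}$.

\medskip\noindent\emph{Step 2: the interaction of $E$ and $G$.}
Put $I(x,y)=\sum_w\phi(xA_wv)\phi(yA_wv)$. This function is subadditive in each argument and is at most $\min(W(x),W(y))$. For any nonnegative rows,
\begin{equation}\label{eq:DI}
D(x,y)=W(y)-I(x,y),\qquad0\le D(x,y)-D(x+x',y)\le I(x',y).
\end{equation}
Now let $x\in\R^E_+$ and $y\in\R^G_+$ with $|x|,|y|\le1$. Separating the first letter, we get
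\[
I(tx,ty)\le\sum_aI(txB_a,tyA_a)+\phi(txv)\phi(tyv)+\sum_aI\big(t(xA_a)_G,tyA_a\big).
\]
In the last sum both arguments are supported in $G$. So by Lemma \ref{lem:upper} the last two terms are $\lesssim\Lambda(t)\min(|x|,|y|)^\gamma$. We iterate this inequality. The remainder after $N$ steps is at most $t\sum_{|w|=N}|xB_w|$, which tends to $0$. With Lemma \ref{lem:twins} we obtain
\begin{equation}\label{eq:I}
I(tx,ty)\lesssim\Lambda(t)\sum_w\big(|xB_w|\,|yA_w|\big)^{\gamma/2}\lesssim\Lambda(t)\,(|x|\,|y|)^{\gamma/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the first assertion.}
For the same $x,y$ consider the ratio $D(tx,ty)/\Lambda(t)$. It is equicontinuous in $(x,y)$, uniformly in $t$. For $y$ this follows from Lemma \ref{lem:upper} and subadditivity of $W$. For $x$ it follows from (\ref{eq:DI}) and (\ref{eq:I}), if we compare two rows with their coordinatewise minimum.

Fix $N$. We have $xA_w=xB_w+(xA_w)_G$. So (\ref{eq:rec}), (\ref{eq:DI}) and (\ref{eq:I}) give, as $t\to\infty$,
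\[
\frac{D(tx,ty)}{\Lambda(t)}=\sum_{|w|=N}\frac{D\big(t(xA_w)_G,tyA_w\big)}{\Lambda(t)}
+O\Big(\sum_{|w|=N}\big(\|B_w\|\,\|A^G_w\|\big)^{\gamma/2}\Big)+o(1),
\]
with a constant in the $O$-term independent of $N$. The first sum involves only values of $W$ on $\R^G_+$. By the induction hypothesis its seminorm $[\,\cdot\,]_{\Omega(G)}$ is zero. Letting $N\to\infty$ and using Lemma \ref{lem:twins}, we get $[D(tx,ty)/\Lambda(t)]_{\Omega(G)}=0$.

Let $\varepsilon>0$. By (\ref{eq:psi}), at each point of a fine finite net in the simplex we can approximate $\psi(tx)/\Lambda(t)$, for large $t$, by a combination of the functions $t^{i\tau}$, $\tau\in\Omega(G)$. We join these approximations by a continuous partition of unity. By equicontinuity this gives a function $f$ that satisfies the hypothesis of Lemma \ref{lem:large} (with $k-1$ in place of $k$) and has frequencies in $\Omega(G)$. By Lemma \ref{lem:CD}, the frequencies of $\Pi f$ lie in $\Omega_E\cap\Omega(G)$. Every chain of length $k-1$ in $G$ is reachable from some class of $E$, so $\Omega_E\cap\Omega(G)\subset\Omega(S)$. Since $\varepsilon$ is arbitrary, $[W(tx)/\Lambda_k(t)]_{\Omega(S)}=0$ for $|x|=1$. Rescaling $t$ extends this to all $x\in\R^E_+$.

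\medskip\noindent\emph{Step 4: the second assertion.}
Each class of $E$ contains a state $j$ such that $A_a(j,j')>0$ for some letter $a$ and some $j'\in G$ from which a chain of length $k-1$ is reachable. Let $E_0$ be the set of these states $j$. By the induction hypothesis, $W(se_{j'})\gtrsim\Lambda(s)$ for large $s$.

Fix a small $\delta>0$ and put $s=t/\delta$. The function $D$ is concave in its second argument. So for $x\in\R^E_+$ with $|x|\le1$ and for large $t$, (\ref{eq:DI}) and (\ref{eq:I}) give
\[
D(tx,te_{j'})\ge\delta D(tx,se_{j'})=\delta\big(W(se_{j'})-I(s\delta x,se_{j'})\big)\gtrsim\Lambda(t).
\]
By (\ref{eq:psi}) and concavity again, $\psi(tx)\ge c|x_{E_0}|\Lambda(t)$ for $|x|=1$ and $t\ge t_0$, with some $c>0$. Apply Lemma \ref{lem:large} to this minorant, extended by zero for $t<t_0$, with $f(x)=c|x_{E_0}|\,|x|^{\gamma-1}$. For $|x|=1$ we get
\[
\liminf_{t\to\infty}\frac{W(tx)}{\Lambda_k(t)}\ge\frac{\Pi f(x)}{(k-1)\lambda}.
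\]
The set $E_0$ meets every class of $E$, so the continuous function $\sum_{N<d}L^Nf$ is positive on the simplex. Hence $d\,\Pi f=\Pi\sum_{N<d}L^Nf\gtrsim h>0$ there.

\medskip\noindent\emph{Step 5: arbitrary rows.}
Let $k\ge1$. For $x\in\R^S_+$ put $\omega(x)=[W(tx)/\Lambda_k(t)]_{\Omega(S)}$. We have shown that $\omega$ vanishes on each cone $\R^{E_l}_+$. By (\ref{eq:rec}), subadditivity of $W$, and Lemma \ref{lem:upper} applied to $S$ and $S'$,
\begin{equation}\label{eq:omega}
\omega(x)\le\sum_{|w|=N}\omega(xA_w),\qquad\omega(x+y)\le\omega(x)+C|y_{S\setminus S'}|^\gamma .
\end{equation}

First let $x$ be supported on the top classes. In $xA_w$ keep the largest of the parts $(xA_w)_{E_l}$, and treat the rest as $y$ in (\ref{eq:omega}). This gives
\[
\omega(xA_w)\lesssim|x|^\gamma\sum_{l\ne l'}\big(\|A^{E_l}_w\|\,\|A^{E_{l'}}_w\|\big)^{\gamma/2}.
\]
Sum over $|w|=N$ and let $N\to\infty$. By Lemma \ref{lem:twins}, $\omega(x)=0$.

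For arbitrary $x$ it now follows that $\omega(xA_w)\lesssim|(xA_w)_U|^\gamma\le|x|^\gamma\|A^U_w\|^\gamma$. By (\ref{eq:route}), $\sum_w\|A^U_w\|^\gamma<\infty$. So again $\omega(x)=0$.

Finally, if a chain of length $k$ is reachable from the support of $x$, then $(xA_w)_{E_l}\ne0$ for some $w$ and $l$. Since $W(tx)\ge W(t(xA_w)_{E_l})$, the second assertion follows from Step 1 or Step 4.\quad$\square$

\subsection{The constant and the case of Markov chains}

Item 2 of Theorem \ref{th:main} was derived from Theorem \ref{th:W} in Section 2.1.

\medskip\noindent
{\bf Proof of item 3.}\
Here $\psi(x)=\phi(xv)$, so $\psi_0(x)=\gamma^{-1}\Gamma(1-\gamma)(xv)^\gamma$. By Lemma \ref{lem:Pi} the limit $Z$ exists, and $\Pi\psi_0(u)=\gamma^{-1}\Gamma(1-\gamma)Z$. Since $\gamma\lambda=H$, Lemma \ref{lem:small} gives $t^{-\gamma}W(tu)\to\Gamma(1-\gamma)Z/H$. It remains to apply (\ref{eq:tauber}).\quad$\square$

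\medskip\noindent
{\bf Proof of item 4.}\
By assumption, $A_w$ has at most one nonzero column for every nonempty word $w$. So there are no twins, and sufficiency follows from item 2.

Suppose that a chain $K_1,\dots,K_m$ is lattice, and fix states $j_l\in K_l$. Fix a nonempty word $w_0'$ leading from the support of $u$ to $j_1$, words $w_l'$ leading from $j_l$ to $j_{l+1}$, and a word $w_m'$ leading from $j_m$ to a stop. If $A_{w_l}(j_l,j_l)>0$, then this entry equals $\rho(A^{K_l}_{w_l})$. For such words $w_1,\dots,w_m$,
\[
P(w_0'w_1w_1'\dots w_mw_m')=c\prod\nolimits_l\rho(A^{K_l}_{w_l})
\]
with a fixed $c>0$. All these probabilities lie in one geometric progression. Different tuples $(w_1,\dots,w_m)$ give different words, because the word determines the time spent in each class.

Apply item 1 of Lemma \ref{lem:reg} to each $j_l$, with a common $R$ and with $s=R^{3b_l}$. Here $b_l\ge0$ are integers with sum $N$. Different vectors $(b_l)$ give disjoint sets of tuples. So for $t=R^{3N}$ we obtain $\gtrsim\Lambda_m(t)$ words of probability $\asymp1/t$. These probabilities take boundedly many values. Hence $\gtrsim\Lambda_m(t)$ of the words have the same probability, while their ranks are $\lesssim\Lambda_m(t)$ by (\ref{eq:Qbounds}). Thus, for some $c'>0$ and arbitrarily large $r$, the function $p$ is constant on $[r,(1+c')r]$, and the ratio in (\ref{eq:limit}) is $\asymp1$ there. Such a ratio has no limit.\quad$\square$

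\section{Models with intermediate exponents}

{\bf Proof of Theorem \ref{th:ex}.}\
Let the letters be $\mathsf{a,b,c,e,f}$, and fix $\eta>0$. Take $m$ copies of the following class with states $0,1,2$.
\begin{center}
\begin{tabular}{ccc}
transitions & letter & probability\\\hline
$0\to0$ & $\mathsf e$ & $p_1$\\
$0\to0$ & $\mathsf f$ & $p_2$\\
$0\to1$, $1\to1$ & $\mathsf a$ & $\varepsilon$\\
$1\to0$ & $\mathsf b$ & $\varepsilon$\\
$0\to2$, $2\to2$ & $\mathsf a$ & $\varepsilon^{1+\eta}$\\
$2\to0$ & $\mathsf c$ & $\varepsilon$
\end{tabular}
\end{center}
Join state $1$ of each copy to state $0$ of the next copy by a transition with letter $\mathsf c$ and probability $\varepsilon$. The model starts at state $0$ of the first copy. It stops only at state $0$ of the last copy, with probability $\varepsilon$.

Every word of positive probability splits uniquely into the \emph{blocks} $\mathsf e$, $\mathsf f$, $\mathsf a^l\mathsf b$ and $\mathsf a^l\mathsf c$, $l\ge1$. Inside one copy these blocks have weights $\pi$ equal to $p_1$, $p_2$, $\varepsilon^{l+1}$ and $\varepsilon^{(1+\eta)l+1}$, respectively. Take $\varepsilon$ small and $p_1,p_2$ close to $2^{-1/\gamma}<1/2$, so that $\sum\pi^\gamma=1$ and $\ln p_1/\ln p_2$ is irrational. Then $\sum_aA_a\mathbf1+v\le\mathbf1$. (To obtain equality one can condition on stopping. This multiplies $P$ by a constant and conjugates the $A_a$ by a diagonal matrix.)

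For each copy $K$ we have $\sum_wA^K_w(0,0)^s=\sum_M(\sum\pi^s)^M$. Adding fixed prefixes and suffixes shows that this series converges if and only if $\sum_w\|A^K_w\|^s$ does. So $\gamma_K=\gamma$. The copies form a chain of length $m$, and each of them is nonlattice.

Put $\xi(\mathsf a^l\mathsf c)=\varepsilon^{-\eta l}$, and $\xi=0$ for the other blocks. Passing to the next copy during a block multiplies its weight by $\xi$. Hence, for blocks $X_1,\dots,X_M$,
\[
P(X_1\dots X_M)=\varepsilon\,Y_M\prod\nolimits_l\pi(X_l),
\]
where $Y_M$ is the elementary symmetric polynomial of degree $k=m-1$ in the numbers $\xi_l=\xi(X_l)$.

Let the blocks be independent with distribution $\pi^\gamma$. The sum of $P(w)^\gamma$ over words of $M$ blocks is then $\varepsilon^\gamma\mathbb EY_M^\gamma$. For $y\ge1$ we have $\Pr(\xi>y)\asymp y^{-\beta}$, where $\beta=\gamma(1+\eta)/\eta$ can be any number larger than $\gamma$. Assume that $\beta\ne1$, and put $\beta'=\min(\beta,1)$ and $y=M^{1/\beta'}$.

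For the upper bound write $\xi=\xi'+\xi''$, where $\xi'=\xi\mathbf1_{\{\xi\le y\}}$. The tail estimate gives $M\mathbb E\xi'\lesssim y$ and $M\mathbb E(\xi'')^\gamma\lesssim y^\gamma$. Expand $Y_M$ according to the set of indices at which $\xi''$ is taken. Use subadditivity of $s^\gamma$ over these sets, then independence, and then Jensen's inequality for the remaining factor. We get
\[
\mathbb EY_M^\gamma\le\sum_{l=0}^k\big(M\mathbb E(\xi'')^\gamma\big)^l\,(M\mathbb E\xi')^{\gamma(k-l)}\lesssim y^{k\gamma}.
\]

For the lower bound take $k$ disjoint groups of $\lfloor M/k\rfloor$ indices. Then $Y_M$ is at least the product of the sums of $\xi_l$ over the groups. For large $M$, each of these independent sums is $\gtrsim y$ with probability bounded away from zero. For $\beta<1$ this holds already for the largest term, and for $\beta>1$ it follows from the law of large numbers. Also, the length of a block has finite mean, so the word has length at most $CM$ with probability tending to $1$. Hence the words of $M$ blocks and length at most $CM$ contribute $\gtrsim y^{k\gamma}$ to the sum of $P(w)^\gamma$.

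Summing over $M$, we obtain $\sum_{|w|\le N}P(w)^\gamma\asymp N^{1+\kappa}$ with $\kappa=k\gamma/\beta'$. By Lemma \ref{lem:reg}, $Q(t)\asymp t^\gamma(\ln t)^\kappa$, and so $rp(r)^\gamma\asymp(\ln r)^\kappa$. As $\beta$ runs over $(\gamma,1)\cup(1,\infty)$, the exponent $\kappa$ runs over $[k\gamma,k)$.\quad$\square$

\section{Conclusion}

A finite hidden Markov model has a rank-frequency law of power order exactly when $\gamma>0$ and no critical class is reachable from another. In that case the law is exact as soon as the critical classes are nonlattice. When the longest chains are nonlattice and no chain contains two twins, each further class in a longest chain multiplies the asymptotics of $rp(r)^\gamma$ by a constant times $\ln r$.

Two questions remain open. First, we proved that the nonlattice condition is necessary only when the letters determine the states. In a hidden model a sum over trajectories need not lie in a geometric progression, so that argument does not apply. Second, Theorem \ref{th:ex} shows that for chains with twins the power of the logarithm can vary continuously with the transition probabilities. We do not know whether $\ln(rp(r)^\gamma)/\ln\ln r$ has a limit for every such model.

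\end{document}
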